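# Ruling Out Feed-Forward Block-Oriented Models Using Linear Approximations: a Cubic Law for the Number of Setpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poles that move with the setpoint are the usual sign of nonlinear feedback. We determine the order of the number of setpoints that must be visited before the linearizations exclude every feed-forward model with $n$ scalar static nonlinearities and stable filters of any order. We consider discrete-time systems whose linearizations are stable, of fixed finite order and continuous in the setpoint, and whose denominator is not constant on any set of setpoints of positive measure. For every such system the answer is of order $n^3$. No placement of the setpoints does better, and almost every placement achieves this order. If the system has a single nonlinearity, the number lies asymptotically between $n^3/3$ and $n^3/2$. If its numerator is also fixed, the worst placement of setpoints with distinct denominators needs exactly $2^n+1$. All counts refer to arbitrarily accurate linearizations.

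## I. Introduction

Linear approximations are a cheap source of information about the structure of a nonlinear system (Lauwers *et al.*, 2008; M. Schoukens and Tiels, 2017). J. Schoukens *et al.* (2015) showed that the linearizations of single branch and parallel feed-forward models have fixed poles, while nonlinear feedback makes the poles move with the setpoint. Fakhrizadeh Esfahani *et al.* (2016) used this criterion to detect feedback in electronic circuits.

An experiment visits finitely many setpoints, and a large enough feed-forward model can imitate the system at all of them. The data can therefore only exclude feed-forward models up to some number $n$ of nonlinear blocks. For parallel branches the required number of setpoints is linear in $n$, by the rank test of M. Schoukens *et al.* (2015). For an arbitrary loop-free interconnection, the same rank argument asks for $2^n+1$ setpoints. We are not aware of an earlier improvement of this count, or of a superlinear lower bound.

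In this paper we show that the right order is $n^3$, for every system of fixed finite order whose poles keep moving (Assumptions 1 and 2 below). The lower bound is an explicit feed-forward model that imitates the system at any prescribed setpoints, so it limits every test that relies on the linearizations. The upper bound says that randomly placed setpoints leave a positive distance to the whole model class.

Sontag (2002) bounded the number of experiments needed for analytic models with finitely many parameters. That bound does not apply here, because the filter orders and the nonlinearities are unrestricted. Several of our tools come from other fields:

- The quadratic saving in our filter selector is in the spirit of Paterson and Stockmeyer (1973).
- Transcendence degree bounds and degenerating constructions are standard in algebraic complexity (Bürgisser *et al.*, 1997).
- The first step of Appendix 2 is a finite form of the $\varepsilon$-net argument (Haussler and Welzl, 1987).
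- The identity used in Theorem 5 is cyclic reduction (Buzbee *et al.*, 1970), a relative of look-ahead filtering (Parhi and Messerschmitt, 1989).

The study is theoretical, and measurement noise is outside its scope. Section II sets up the problem. Sections III and IV give the lower and the upper bounds, and Section V works out an example.

## II. Class of systems and candidate models

All signals are real, scalar and in discrete time. A *filter* is a stable causal linear system with a real rational transfer function, and $\|F\|=\max_{|z|=1}|F(z)|$. A *setpoint* is a constant input level. The *linearization* is obtained by replacing each static nonlinearity by its derivative at its operating point. This is the small signal linearization of J. Schoukens *et al.* (2015).

### A. The system under test

**Assumption 1.** *Fixed order.* For all setpoints $u$ in an interval $I$, the system has the linearization
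$$G(z;u)=B(z;u)/A(z;u).$$
The real polynomials $A$ and $B$ are coprime and depend continuously on $u$. The denominator $A$ is monic of degree $N\ge1$ with all its zeros in $|z|<1$, and $\deg B\le N$. □

Let $p\le N$ be the dimension of the affine hull of the denominators, and $q\le N+1$ the dimension of the span of the numerators. After choosing bases,
$$A(z;u)=A^0(z)+\sum_{l=1}^{p}\alpha_l(u)A^l(z),\qquad B(z;u)=\sum_{l=1}^{q}\beta_l(u)B^l(z), \tag{1}$$
where $A^0$ is monic of degree $N$ and $A^1,\dots,A^p$ are linearly independent and of lower degree.

The poles move if and only if $p\ge1$, which we assume throughout. A system with a single nonlinearity, such as the linear fractional representation, has $p\le1$ and $q\le2$ on an interval without pole-zero cancellations, whatever its order.

**Assumption 2.** *Moving poles.* One of the following holds.

i) No polynomial equals $A(\cdot\,;u)$ on a set of setpoints of positive measure.

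ii) No nonzero polynomial in $p$ variables vanishes at $(\alpha_1(u),\dots,\alpha_p(u))$ on a set of setpoints of positive measure. □

Condition i) is automatic if $A$ is analytic in $u$. Condition ii) says that the poles move with $p$ independent degrees of freedom. It implies i), and the two coincide for $p=1$.

### B. Feed-forward models

**Definition 1.** The class $\mathcal F_n$ consists of the models
$$x_0=u,\qquad v_j=\sum_{i<j}L_{ji}x_i,\qquad x_j=f_j(v_j)\quad(j=1,\dots,n),\qquad y=\sum_{i=0}^{n}L_{n+1,i}x_i,$$
with arbitrary filters $L_{ji}$ and differentiable functions $f_j:\mathbb R\to\mathbb R$. □

This covers every loop-free interconnection of filters and at most $n$ static nonlinear blocks. There are
$$E=(n+1)(n+2)/2$$
filters. If block $j$ has the gain $\gamma_j=f_j'(v_{j,DC})$ at some setpoint, the linearization is
$$\Phi(L,\gamma)=\sum_{1\le i_1<\dots<i_k\le n}\gamma_{i_1}\cdots\gamma_{i_k}\,L_{n+1,i_k}L_{i_k,i_{k-1}}\cdots L_{i_1,0}. \tag{2}$$
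The empty index set contributes $L_{n+1,0}$. The sum has $2^n$ terms, so all linearizations of one model lie in a space of dimension at most $2^n$.

**Lemma 1.** *Assigning the gains.* Suppose that for each $j=1,\dots,n$ some filter $L_{ji}$ has a nonzero DC gain. Given distinct setpoints $u_1,\dots,u_m$ and arbitrary real numbers $\gamma_{kj}$, there are polynomials $f_j$ for which block $j$ has the gain $\gamma_{kj}$ at setpoint $u_k$.

*Proof:* The linear forms $\sigma_j=\sum_{i<j}L_{ji}(1)\xi_i$ are nonzero. Choose $\xi_0=1,\xi_1,\dots,\xi_n$ so that none of them vanishes. By Hermite interpolation, choose $f_j$ with
$$f_j(\sigma_ju_k)=\xi_ju_k,\qquad f_j'(\sigma_ju_k)=\gamma_{kj}\qquad(k=1,\dots,m).$$
By induction on $j$, the operating point of block $j$ at setpoint $u_k$ is $\sigma_ju_k$. □

### C. Ruling out a model class

**Definition 2.** Write $G_k=G(\cdot\,;u_k)$, and let $G_k^{\mathcal M}$ be the linearization of a model $\mathcal M$ at $u_k$. The setpoints $u_1,\dots,u_m$ *rule out* $\mathcal F_n$ if
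$$\Delta_n=\inf_{\mathcal M\in\mathcal F_n}\ \max_{k\le m}\ \|G_k^{\mathcal M}-G_k\|>0 .$$
The smallest $m$ for which some choice of setpoints in $I$ rules out $\mathcal F_n$ is denoted by $m^*(n)$. □

If $\Delta_n=0$, no measurement of these linearizations with a positive error tolerance can exclude $\mathcal F_n$.

## III. Imitating moving poles without feedback

We divide the setpoints into groups. One filter stores all the poles of a group, and a string of adjustable zeros cancels the unwanted ones. A model can hold of order $n^2$ such filters, and all of them can share the same string of order $n$ zeros.

### A. Building blocks

**Lemma 2.** *Normal form.* Under Assumption 1, and for given setpoints $u_1,\dots,u_m$, there are filters $H_1,\dots,H_p,P_1,\dots,P_q$ and real numbers $a_{kl},b_{kl}$ such that
$$G_k=\frac{Q_k}{D_k},\qquad D_k=1+\sum_{l=1}^pa_{kl}H_l,\qquad Q_k=\sum_{l=1}^qb_{kl}P_l .$$
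Moreover, all $1/H_l$ and $1/D_k$ are filters.

*Proof:* The stable polynomials form a nonempty open subset of the affine hull of the denominators. Choose affinely independent $A_0,\dots,A_p$ in this subset, such that the affine hull of $A_1,\dots,A_p$ contains no $A(\cdot\,;u_k)$. Then $A(\cdot\,;u_k)=\sum_{l=0}^p\mu_{kl}A_l$ with $\mu_{k0}\ne0$. Put
$$H_l=\frac{A_l}{A_0},\qquad P_l=\frac{B^l}{A_0},\qquad a_{kl}=\frac{\mu_{kl}}{\mu_{k0}},\qquad b_{kl}=\frac{\beta_l(u_k)}{\mu_{k0}}.$$
Then $D_k=A(\cdot\,;u_k)/(\mu_{k0}A_0)$. Each $H_l$ and $D_k$ is a ratio of stable polynomials of equal degree. □

We use two units that act on a signal $w$.

- A **cell** has $p$ nonlinear blocks and produces $w+\sum_lH_lf_l(w)$. With the gains $a_{k1},\dots,a_{kp}$ its linearization is $D_k$. With zero gains it is $1$.
- The **output stage** has $q$ nonlinear blocks and produces $\sum_lP_lf_l(w)$. With the gains $b_{k1},\dots,b_{kq}$ its linearization is $Q_k$.

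For a group $g\subset\{1,\dots,m\}$, define the filter $F_g=\prod_{k\in g}1/D_k$. Then
$$G_k=F_g\,Q_k\prod_{k'\in g\setminus\{k\}}D_{k'}\qquad(k\in g). \tag{3}$$

### B. Exact imitation

**Theorem 1.** Let Assumption 1 hold, and let the integers $\nu\ge2$, $s\ge1$ satisfy $\nu+p(s-1)+q\le n$. For any
$$m\le s\binom{\nu}{2}$$
distinct setpoints, there is a model in $\mathcal F_n$ with polynomial nonlinearities and with $G_k^{\mathcal M}=G_k$ for all $k$. The same conclusion holds for $m\le\binom n2$, whatever the values of $p$ and $q$.

*Proof:* Divide the setpoints into groups $g(i,j)$ of size at most $s$, indexed by $1\le i<j\le\nu$. Define a **selector** with $\nu$ blocks by
$$v_j=u-\sum_{1\le i<j}F_{g(i,j)}\,x_i,\qquad w=\sum_{j=1}^{\nu}x_j .$$
Take $\gamma_i=1$, $\gamma_j=-1$ and all other gains zero. The linearized signals are then $x_i=u$ and $x_j=-u+F_{g(i,j)}u$, so that $w=F_{g(i,j)}u$.

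Pass $w$ through $s-1$ cells and the output stage. At setpoint $k\in g(i,j)$, choose the gains as follows:

- the selector picks $F_{g(i,j)}$;
- the cells realize $D_{k'}$ for the other members $k'$ of the group, and spare cells have zero gains;
- the output stage realizes $Q_k$.

By (3) the linearization is $G_k$. The input of every block contains $u$ or $x_\nu$ with coefficient one, so Lemma 1 supplies the nonlinearities.

For the last claim, use a selector alone, with $\nu=n$, and store the $G_k$ themselves in it. □

*Discussion:*

1) Taking $\nu\approx2n/3$ and $s\approx n/(3p)$ gives about $2n^3/(27p)$ setpoints.

2) Choosing the setpoints adaptively does not help. A procedure that visits $u_1,\dots,u_m$ on the true system sees the same linearizations on the imitation.

3) The imitation relies on pole-zero cancellations. Its poles lie in a fixed finite set, as those of any feed-forward model must, but a different part of that set is visible at each setpoint.

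### C. Imitation with arbitrary accuracy

In Theorem 1, a block either selects a filter or places a zero. If an arbitrarily small error is allowed, almost every block can do both jobs.

**Theorem 2.** Let Assumption 1 hold, and let the integers $t\ge2$, $h\ge1$ satisfy $thp+t-1+q\le n$. Then $\Delta_n=0$ for every choice of
$$m\le p^2h^3\,\frac{t(t-1)(2t-1)}{6}$$
distinct setpoints.

*Proof:* See Appendix 1. □

## IV. Ruling out feed-forward models

### A. Setpoints in general position

Let $\mathbb K$ be the countable field generated by the coefficients of the polynomials $A^l,B^l$ in (1), and put
$$J=(n+p+q+1)\,E .$$

**Theorem 3.** Let Assumption 1 hold. If more than $J$ of the $mp$ numbers $\alpha_l(u_k)$ are algebraically independent over $\mathbb K$, then $u_1,\dots,u_m$ rule out $\mathcal F_n$.

*Proof:* See Appendix 2. □

The proof shows that the values of the $E$ filters at $n+p+q+1$ suitable points confine all imitated denominators to a bounded number of small regions. Only these $J$ values matter, however high the filter orders are.

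**Theorem 4.** *The cubic law.* Let Assumption 1 hold.

1) Under Assumption 2-i, almost every choice of $m>J$ setpoints rules out $\mathcal F_n$, and
$$\frac{n^3}{3p}-O(n^{5/2})\le m^*(n)\le\frac{n^3}{2}+O(n^2).$$

2) Under Assumption 2-ii, almost every choice of $m>J/p$ setpoints rules out $\mathcal F_n$, and
$$\frac{n^3}{3p}-O(n^{5/2})\le m^*(n)\le\frac{n^3}{2p}+O(n^2).$$
If also $q\le p+1$, then $m^*(n)$ lies between two absolute constant multiples of $n^2+n^3/p$, for all $n\ge1$.

The constants in the $O$-terms depend only on $p$ and $q$.

*Proof:* For the lower bounds, apply Theorem 2 with $t=\lceil\sqrt n\,\rceil$ and $h=\lfloor(n-q-t+1)/(tp)\rfloor$. Then $th=n/p-O(\sqrt n)$, which gives the stated estimate.

For the upper bounds, fix $u_1,\dots,u_{k-1}$. Let $\mathbb K'$ be the countable field obtained by adjoining their coordinates $\alpha_l(u_i)$ to $\mathbb K$.

Only countably many vectors in $\mathbb R^p$ have all entries algebraic over $\mathbb K'$. Under Assumption 2-i, $\alpha(u_k)$ avoids these vectors for almost every $u_k$, so the transcendence degree grows by at least one.

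Likewise, there are only countably many polynomials over $\mathbb K'$. Under Assumption 2-ii, the transcendence degree therefore grows by $p$ for almost every $u_k$. Fubini's theorem and Theorem 3 give both upper bounds.

Finally, let $q\le p+1$. Then $J/p+1$ is at most an absolute constant times $n^2+n^3/p$. For the matching lower bound, use Theorem 1. If $n<8p$, it gives $m^*>\binom n2$. If $n\ge8p$, take $\nu=\lceil n/2\rceil$ and $s=1+\lfloor n/(4p)\rfloor$. □

*Remark:* Part 2 applies, for every $p$, to the parallel feedback system
$$y(t)=u(t)+c\sum_{l=1}^p\sin\big(\omega_l\,y(t-l)\big),$$
on an interval without cancellations. Here the $\omega_l>0$ are rationally independent and $0<c\sum_l\omega_l<1$. The functions $\cos\omega_ly$ are analytic and satisfy no polynomial relation, by Kronecker's density theorem.

### B. Badly placed setpoints

The restriction to almost every placement cannot be dropped.

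**Theorem 5.** Let Assumption 1 hold with $p=1$.

1) Any $2^n+1$ setpoints with distinct denominators rule out $\mathcal F_n$.

2) If $B$ does not depend on $u$, there are $2^n$ setpoints with distinct denominators at which a model in $\mathcal F_n$ reproduces the linearizations exactly.

*Proof:* 1) Let $\Gamma=\gcd(A^0,A^1)$. The polynomials $A(\cdot\,;u_k)/\Gamma$ are nonconstant and pairwise coprime. At a zero of the $k$th one, $G_k$ has a pole of higher order than any other $G_{k'}$. Hence the $G_k$ are linearly independent, and so are all sufficiently close transfer functions. By (2), a model in $\mathcal F_n$ has at most $2^n$ independent linearizations.

2) The range of $\alpha_1$ is a nondegenerate interval. Re-center and rescale (1) so that $A^0$ is one of the denominators, $\alpha_1$ takes every value in $[-1,1]$, and $R_0=-A^1/A^0$ has $\|R_0\|<1$. With $\tau_0=\alpha_1(u)$,
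$$G=\frac{B/A^0}{1-\tau_0R_0}.$$
Define $\tau_{j+1}=2\tau_j^2-1$ and $R_{j+1}=R_j^2/(2-R_j^2)$. By induction, each $R_j$ is a filter of norm less than one. Direct multiplication gives
$$\frac1{1-\tau_jR_j}=\frac{1+\tau_jR_j}{1-R_j^2/2}\cdot\frac1{1-\tau_{j+1}R_{j+1}} .$$
At the $2^n$ values $\tau_0=\cos\big((2k-1)\pi/2^{n+1}\big)$, $k=1,\dots,2^n$, we have $\tau_n=0$. There $G$ equals a fixed filter times $\prod_{j<n}(1+\tau_jR_j)$. Each factor is realized by a unit $w\mapsto w+R_jf_j(w)$, and Lemma 1 applies. □

*Discussion:* For $p=1$, the same independence argument handles shallow models. If each path contains at most one nonlinear block, (2) has at most $n+1$ nonzero terms, and $n+2$ setpoints with distinct denominators suffice. With at most two blocks per path, $O(n^2)$ suffice. As the paths get longer, the rank bound keeps growing, up to $2^n$. By Theorem 4, the number of random setpoints that is needed never exceeds the cubic order.

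## V. Example

Consider the loop
$$y(t)=u(t)+\tfrac12\sin y(t-1),$$
at the setpoints for which $0\le y_{DC}\le1$. Its linearization is $z/(z-\alpha)$ with $\alpha=\tfrac12\cos y_{DC}$. Hence $N=p=q=1$, and we can take $\mathbb K=\mathbb Q$. The theorems give the following numbers of setpoints, assumed distinct.

| | $n=10$ | $n=30$ | $n=100$ |
|---|---|---|---|
| Enough against $n$ parallel branches | 12 | 32 | 102 |
| Always imitated exactly in $\mathcal F_n$ (Theorem 1) | 63 | 1 900 | 72 963 |
| Never enough against $\mathcal F_n$ (Theorem 2) | 64 | 3 750 | 207 765 |
| Almost surely enough (Theorem 4) | 859 | 16 369 | 530 554 |
| Needed for the worst placement (Theorem 5) | 1 025 | $2^{30}+1$ | $2^{100}+1$ |

The second row uses $(\nu,s)=(7,3),(20,10),(67,33)$. The third row uses $(t,h)=(2,4),(5,5),(10,9)$.

Good setpoints can be written down explicitly. Choose $u_k$ so that $y_{DC}=1/\sqrt{\pi_k}$, with $\pi_k$ the $k$th prime. These algebraic numbers are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem their cosines are algebraically independent, so Theorem 3 applies as soon as $m>J$.

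## VI. Conclusions

For a system of fixed finite order whose poles keep moving, of order $n^3$ linearizations are necessary and sufficient to exclude all feed-forward models with $n$ nonlinear blocks. Equivalently, $m$ well placed setpoints certify that a feed-forward model needs of order $m^{1/3}$ nonlinear blocks, and no choice of setpoints or test on these linearizations can certify more.

Two questions remain open. Under Assumption 2-ii, the leading constant is determined only up to a factor $3/2$. We also prove only that the margin $\Delta_n$ is positive, without estimating its size.

## Appendix 1: Proof of Theorem 2

*The model.* Place $th$ cells in series and number them $1,\dots,th$. Divide them into $t$ sections of $h$ consecutive cells. Between successive sections insert a **switch** $w\mapsto w-f(w)$, and end with the output stage. This uses $thp+t-1+q$ nonlinear blocks. We call the signal $w$ that is passed along the chain the *bus*. It starts as $w=u$.

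Consider every pair $(i,j)$ of cell blocks with $i$ in an earlier section than $j$. If they lie in the cells $c$ and $c'$, assign to the pair a group $g(i,j)$ of at most $th-(c'-c)$ setpoints.

There are $t-e$ pairs of sections at distance $e$. Each contains $p^2h^2$ pairs of blocks, over which the mean of $c'-c$ is $eh$. The groups can therefore hold
$$\sum_{e=1}^{t-1}(t-e)\,p^2h^2\,(th-eh)=p^2h^3\,\frac{t(t-1)(2t-1)}6$$
setpoints in total, so all $m$ setpoints can be assigned.

Let $H_{(j)}$ be the filter through which block $j$ feeds the bus, and let $\eta>0$ be small. For each pair $(i,j)$, add the **link**
$$\eta^2\,H_{(j)}^{-1}F_{g(i,j)}\,x_i$$
to the input of block $j$. By Lemma 2, the link is a filter applied to $x_i$. The model is loop-free. Every block input contains $u$ with coefficient one, so Lemma 1 lets us prescribe all gains.

*The gains.* Fix a setpoint $k\in g=g(i,j)$, with $i$ in cell $c$ and $j$ in cell $c'$.

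- There are $(c-1)+(th-c')\ge|g|-1$ cells before $c$ or after $c'$. Use them to realize the factors $D_{k'}$, $k'\in g\setminus\{k\}$, and give spare cells zero gains. Let $\Pi_1$ and $\Pi_2$ be the products of the factors placed before $c$ and after $c'$.
- Blocks $i$ and $j$ get the gain $1/\eta$. All other blocks in the cells $c,\dots,c'$ get the gain zero.
- The switch that follows the section of $i$ gets the gain one. The other switches get the gain zero.
- The output stage realizes $Q_k$.

*The linearization.* Identify each linearized signal with its transfer function from $u$. All estimates are in the norm $\|\cdot\|$, for $\eta\to0$.

Before cell $c$, the gains do not depend on $\eta$, so all block outputs are $O(1)$ and all links contribute $O(\eta^2)$. The bus entering cell $c$ is $\Pi_1+O(\eta^2)$, and
$$x_i=\eta^{-1}\Pi_1+O(\eta).$$
The active switch sets the bus exactly to zero, and the bus stays zero up to cell $c'$. Switches feed no links. Hence
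$$v_j=\eta\,H_{(j)}^{-1}F_g\Pi_1+O(\eta^2),\qquad x_j=H_{(j)}^{-1}F_g\Pi_1+O(\eta).$$
The bus leaving cell $c'$ is thus $F_g\Pi_1+O(\eta)$.

All later gains are independent of $\eta$. The links into later blocks contribute $O(\eta)$, the largest being those from $x_i$. By (3), the output is
$$Q_k\Pi_2F_g\Pi_1+O(\eta)=G_k+O(\eta).$$
This holds at each of the $m$ setpoints, so $\Delta_n=0$. □

## Appendix 2: Proof of Theorem 3

We use two standard facts about semialgebraic sets.

**(Q)** *Quantifier elimination* (Tarski–Seidenberg; see Basu *et al.*, 2006). A set defined by real quantifiers and finitely many polynomial inequalities over a field $\mathbb K\subset\mathbb R$ has a quantifier-free description by polynomials over $\mathbb K$.

**(C)** *Counting.* For a semialgebraic set $Z\subset\mathbb R^d\times\mathbb R^{d'}$, there is a constant $C$ with the following property. For any $T\ge1$ points $y_1,\dots,y_T\in\mathbb R^{d'}$, at most $CT^d$ different sets $\{i:(x,y_i)\in Z\}$ occur as $x$ ranges over $\mathbb R^d$.

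Fact (C) holds because $O(T)$ polynomials of bounded degree in $d$ variables have $O(T^d)$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

For $\theta=(\alpha,\beta)\in\mathbb R^{p+q}$, define $A_\theta$, $B_\theta$ and $G_\theta=B_\theta/A_\theta$ by (1). Stability and coprimeness are open conditions. We can therefore choose a finite union $\Theta$ of closed boxes with rational corners, on which both conditions hold, and which contains the parameters of $G_1,\dots,G_m$. Put
$$K=2^n,\qquad \Lambda=N(K+1)+1,\qquad r=n+p+q+1,$$
so that $J=rE$. We evaluate transfer functions on the set $W=\{2,3,\dots,M+1\}$, with $M$ chosen in Step 1. At $z\in W$, the filters of a model take a value $\lambda_z\in\mathbb R^E$.

**Step 1: agreement at $r$ points forces agreement at $\Lambda$ points.** Fix any $\lambda=(\lambda_z)_{z\in W}$ and $\delta>0$. For $\gamma\in\mathbb R^n$ and $\theta\in\Theta$, define the agreement set
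$$S(\gamma,\theta)=\{z\in W:\ |A_\theta(z)\Phi(\lambda_z,\gamma)-B_\theta(z)|\le\delta\,|A_\theta(z)|\}.$$
Apply (C) with $x=(\gamma,\theta)$ and the points $y=(z,\lambda_z,\delta)$. There are at most $C_1M^{r-1}$ agreement sets, with $C_1$ independent of $M$, $\lambda$ and $\delta$.

The agreement sets with fewer than $\Lambda$ elements contain together at most $C_1M^{r-1}\Lambda^r$ subsets of size $r$. Fix $M\ge\Lambda$ so large that
$$\binom Mr>C_1M^{r-1}\Lambda^r .$$
Then for every $\lambda$ and $\delta$ there is a *good* set $R\subset W$: it has $r$ elements, and every agreement set that contains it has at least $\Lambda$ elements.

**Step 2: a subspace holds few denominators.** Let $S\subset W$ have $\Lambda$ elements, and let $V\subset\mathbb R^S$ be a subspace of dimension $K$. Consider those $\theta\in\Theta$ for which the restriction $G_\theta|_S$ is within $\delta$ of $V$ in the maximum norm. Let $U(S,V,\delta)\subset\mathbb R$ be the set of all their coordinates $\alpha_1,\dots,\alpha_p$.

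First take $\delta=0$. Among the restrictions that lie in $V$, choose a basis of their span, with parameters $\theta^1,\dots,\theta^{K'}$ and $K'\le K$. If $G_\theta|_S\in V$, some difference $G_\theta-\sum_ic_iG_{\theta^i}$ vanishes on $S$. Its numerator has degree at most $N(K+1)<\Lambda$, so the difference is identically zero.

By coprimeness, $A_\theta$ then divides $\prod_iA_{\theta^i}$. This product has at most $2^{NK}$ monic divisors, and $A_\theta$ determines $\alpha$. Hence
$$|U(S,V,0)|\le p\,2^{NK}.$$

Next, we claim that for each integer $T\ge1$ there is a $\delta_T>0$ such that every $U(S,V,\delta_T)$ lies within $1/T$ of a set of at most $p2^{NK}$ points.

Suppose not. There are finitely many $S$, and the Grassmannian is compact. So there are a fixed $S$, subspaces $V_i\to V$ and tolerances $\delta_i\to0$ for which the claim fails. In particular, $U(S,V_i,\delta_i)$ contains a coordinate of some $\theta_i\in\Theta$ that is farther than $1/T$ from $U(S,V,0)$. A subsequence of the $\theta_i$ converges to some $\theta\in\Theta$ with $G_\theta|_S\in V$. The coordinates of $\theta$ belong to $U(S,V,0)$, which is a contradiction.

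**Step 3: counting the possibilities.** For an $r$-element set $R\subset W$, consider those $\theta\in\Theta$ for which some $\gamma$ satisfies $R\subset S(\gamma,\theta)$. Let $U_R(\lambda_R,\delta)$ be the set of all their coordinates $\alpha_l$. It depends on $\lambda$ only through the $J$ numbers $\lambda_R=(\lambda_z)_{z\in R}$.

Let $R$ be good for $\lambda$ and $\delta_T$. By (2), for each $\Lambda$-element set $S$, all vectors $(\Phi(\lambda_z,\gamma))_{z\in S}$ lie in one $K$-dimensional subspace $V_S$. Step 1 gives
$$U_R(\lambda_R,\delta_T)\subset\bigcup_{|S|=\Lambda}U(S,V_S,\delta_T).$$
By Step 2, this set meets at most $C_2=3p\,2^{NK}\binom M\Lambda$ of the grid intervals $[i/T,(i+1)/T)$.

Since $\Theta$ is bounded, only $O(T)$ grid intervals are relevant. By (Q), the statement "$U_R(\lambda_R,\delta)$ meets $[a,b)$" is semialgebraic in $(\lambda_R,\delta,a,b)$. Apply (C) with $x=\lambda_R\in\mathbb R^J$ and the points $y=(\delta_T,i/T,(i+1)/T)$. As $R$ and $\lambda_R$ vary, the intervals met by $U_R(\lambda_R,\delta_T)$ form at most $C_3T^J$ different collections. Neither $C_2$ nor $C_3$ depends on $T$.

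**Step 4: conclusion.** Let $X\subset\Theta^m$ be the set of tuples $(\theta_1,\dots,\theta_m)$ with the following property: for every $\delta>0$, there are $\lambda$ and $\gamma_1,\dots,\gamma_m\in\mathbb R^n$ with $S(\gamma_k,\theta_k)=W$ for all $k$. Select any $J+1$ of the $mp$ coordinates of type $\alpha$, and let $Y\subset\mathbb R^{J+1}$ be the projection of $X$ on them.

Take a tuple in $X$, the corresponding $\lambda$ for $\delta=\delta_T$, and a good $R$. All $\alpha$-coordinates of the tuple lie in $U_R(\lambda_R,\delta_T)$. By Step 3, $Y$ is covered by at most $C_3T^JC_2^{J+1}$ cubes of volume $T^{-(J+1)}$. Letting $T\to\infty$ shows that $Y$ has measure zero.

By (Q), $Y$ is described by sign conditions on finitely many nonzero polynomials over $\mathbb K$. A point of $Y$ at which none of them vanishes would be an interior point. So the coordinates of every point of $Y$ are algebraically dependent over $\mathbb K$.

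Finally, suppose that $\Delta_n=0$. The maximum principle gives $|F(z)|\le\|F\|$ for every filter $F$ and every $z\in W$. Hence the parameters of $G_1,\dots,G_m$ form a tuple in $X$, and any $J+1$ of the numbers $\alpha_l(u_k)$ are algebraically dependent over $\mathbb K$. This contradicts the hypothesis. □
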